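\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\MSE}{\textup{MSE}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\calG}{\mathcal{G}}\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ba}{\bm{a}}\newcommand{\be}{\bm{e}}\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}
\newcommand{\bB}{\bm{B}}\newcommand{\bE}{\bm{E}}\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}\newcommand{\bK}{\bm{K}}\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}\newcommand{\bPi}{\bm{\Pi}}
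\newcommand{\bLambda}{\bm{\Lambda}}

\title{Sharp Guarantees for the Greedy Sampling of Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy minimization of the mean-square error (MSE) is a standard way to choose where a noisy graph signal is sampled. Chamon and Ribeiro proved that it secures a fraction of the optimal MSE reduction. That fraction, however, decays as $\gamma^{-3}$ with the signal-to-noise ratio (SNR) $\gamma$, and later refinements decay as $\gamma^{-1}$. This work determines the true rate in two steps. First, it gives a non-asymptotic guarantee for general priors, noise variances, and transforms. The guarantee is of order $\gamma^{-1/3}$, which is beyond the reach of the submodularity ratio, and it leads to bounds that do not depend on the SNR. Second, for the reconstruction of a white bandlimited signal in white noise, it shows that the worst-case fraction is $(9+o(1))(\ln\gamma/(12\gamma))^{1/3}$ as $\gamma\to\infty$. The worst case over all SNRs is $(16/\sqrt{27}+o(1))(\rho\ln(1/\rho))^{1/4}$ as the ratio $\rho$ of bandwidth to number of nodes tends to zero. Both laws are matched by low-pass signals on graphs with positive weights.
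\end{abstract}

\section{Introduction}

Graph signal processing deals with data indexed by the nodes of a network~\cite{Shuman}. One of its basic tasks is to recover a bandlimited signal from its values on a few nodes~\cite{Chen,Anis}. When these values are noisy, the quality of the recovery depends strongly on the nodes chosen. Since exhaustive search is out of reach, nodes are commonly added one at a time, each chosen to reduce the mean-square error (MSE) as much as possible.

The MSE is not supermodular, so the classical analysis of greedy search~\cite{Nemhauser} does not cover this procedure. Chamon and Ribeiro~\cite{CR} obtained a guarantee by measuring how far from supermodular it is. Their main theorem states that $\ell$ greedy samples achieve a fraction $1-e^{-\alpha\ell/k}$ of the MSE reduction of the best $k$ samples. For homoscedastic signal and noise, they show that
\begin{equation}\label{E:old}
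 \alpha\ge\frac{1+2\gamma}{\kappa(1+\gamma)^4},
\end{equation}
where $\gamma$ is the signal-to-noise ratio (SNR) and $\kappa$ is a condition number that equals one when the signal itself is to be recovered.

Related bounds on $\alpha$, or on the submodularity ratio of~\cite{Das}, appear in~\cite{Bian,CRdesign,Hashemi,CPR,Harshaw,Jain}. For $\kappa=1$, the value in~\eqref{E:old} becomes $1/(1+\gamma)$ in~\cite[Thm.~3]{CPR} and $1/(1+h)$ in~\cite[Claim~10]{Harshaw}, where $h\le\gamma$ is the largest SNR of a single node (see also~\cite[Sec.~4.2]{Jain}). To our knowledge, the latter is the best available rate for general graphs. It still vanishes as $1/\gamma$ on every graph. Bounds that are free of the SNR are known under structural assumptions, such as a diagonally dominant precision matrix~\cite{Jain}, that exclude bandlimited signals. For a different figure of merit, Mussmann~\cite{Mussmann} showed that the greedy MSE is at most $h+1.582$ times the optimal MSE and that this is tight up to a constant.

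In this work, we find the worst-case fraction that greedy sampling actually achieves. The bounds above compare marginal gains at an arbitrary set, however hard that set is to reach. We show instead that greedy search must collect a large MSE reduction before it can be misled. After describing the model (Section~\ref{S:model}), we use this idea to prove a guarantee that is never weaker than the one with $\alpha=1/(1+h)$ and has order $(\kappa^2\gamma)^{-1/3}$ for $\kappa\le\gamma$. We also obtain bounds that hold at all SNRs and a bound that tends to one as the noise vanishes (Section~\ref{S:bounds}). Then, we prove the main result, which gives the exact asymptotic worst case for $\kappa=1$, including a logarithmic factor and the leading constant. For $\kappa>1$, we show that the rate $(\kappa^2\gamma)^{-1/3}$ is tight (Section~\ref{S:sharp}). Finally, we evaluate the bounds at parameters simulated in~\cite{CR} (Section~\ref{S:examples}).

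\textbf{Notation}: Vectors and matrices are set in bold and sets in calligraphic type. The conjugate transpose is $(\cdot)^H$ and $\preceq$ is the positive semidefinite (PSD) order. We write $\langle\bm X,\bm Y\rangle=\Tr(\bm X^H\bm Y)$ and use $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\section{Graph Signals and Their Sampling}\label{S:model}

We adopt the model of~\cite{CR}. A graph with node set $\calV$, $|\calV|=n$, is represented by a normal matrix, such as its Laplacian. The columns of $\bV_\calK=[\bv_1\ \cdots\ \bv_n]^H\in\mathbb{C}^{n\times d}$ are $d$ orthonormal eigenvectors of this matrix. We call $d$ the bandwidth and $\rho=d/n$ the \emph{relative bandwidth}.

\subsection{Interpolation error}

The signal is $\bm x=\bV_\calK\bar{\bm x}$, where $\bar{\bm x}$ has zero mean and covariance $\bLambda\succ0$. It is observed on $\calS\subseteq\calV$ in uncorrelated zero-mean noise, whose covariance $\bLambda_w$ is diagonal with entries $\lambda_{w,i}>0$. By~\cite[Prop.~1]{CR}, the best linear estimate of a transform $\bH\bm x$ has error
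\[
 \MSE(\calS)=\Tr\Big[\bW\Big(\bLambda^{-1}+\sum_{i\in\calS}\lambda_{w,i}^{-1}\bv_i\bv_i^H\Big)^{-1}\Big],
 \qquad \bW=\bV_\calK^H\bH^H\bH\bV_\calK .
\]
We assume $\bW\succ0$, since the guarantee of~\cite{CR} is otherwise void.

It is convenient to whiten the problem. Let $\ba_i=\lambda_{w,i}^{-1/2}\bLambda^{1/2}\bv_i$ and let $\bQ$ be $\bLambda^{1/2}\bW\bLambda^{1/2}$ divided by its smallest eigenvalue. Then $\MSE(\emptyset)-\MSE(\calS)$ is a fixed positive multiple of
\[
 f(\calS)=\Tr\big[\bQ(\bI-\bK(\calS))\big],\qquad
 \bK(\calS)=\Big(\bI+\sum_{i\in\calS}\ba_i\ba_i^H\Big)^{-1}.
\]
As $\calS$ grows, $\bK$ decreases in the PSD order and $f$ increases. Our bounds involve
\[
 \gamma=\lambda_{\max}\Big(\sum_{i\in\calV}\ba_i\ba_i^H\Big),\qquad
 h=\max_i\norm{\ba_i}^2\le\gamma,\qquad \kappa=\lambda_{\max}(\bQ).
\]
An instance is \emph{homoscedastic} if $\bLambda=\sigma_x^2\bI$ and $\bLambda_w=\sigma_w^2\bI$. In this case $\sum_i\ba_i\ba_i^H=\gamma\bI$ with $\gamma=\sigma_x^2/\sigma_w^2$, and $\kappa$ is the condition number of $\bW$, as in~\eqref{E:old}. The instance is \emph{white} if also $\bH=\bI$, so that $\bQ=\bI$. The following facts are used throughout.

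\begin{lemma}\label{L:basic}
Let $\bK=\bK(\calS)$ and $\bE=\bI-\bK$.
\begin{enumerate}
\item[(i)] $0\preceq\bE\prec\bI$, $\operatorname{rank}\bE\le|\calS|$, and $\Tr\bE\le f(\calS)\le\kappa\min\{|\calS|,d\}$.
\item[(ii)] If $\bQ=\bI$, then $\Tr(\bK-\bK^2)\le|\calS|-f(\calS)$.
\item[(iii)] For $k\times k$ matrices $0\preceq\bZ\preceq\kappa\bM$, it holds that $\Tr[\bZ(\bI+\bM)^{-1}]\le\Tr\bZ/(1+\Tr\bZ/(\kappa k))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition of $\bK$ and from $\bI\preceq\bQ\preceq\kappa\bI$. For (ii), sum $x(1-x)\le1-x$ over the nonzero eigenvalues $x$ of $\bE$. For (iii), use $(\bI+\bM)^{-1}\preceq(\bI+\bZ/\kappa)^{-1}$ and the concavity of $x/(1+x/\kappa)$.
\end{proof}

\subsection{Greedy sampling set selection}

Let $\calS^\star$ minimize the MSE over sets of at most $k\ge1$ nodes and put $f^\star=f(\calS^\star)>0$. Greedy sampling starts from $\calG_0=\emptyset$ and forms $\calG_{j+1}$ by adding the node outside $\calG_j$ that increases $f$ the most. Ties are broken arbitrarily. After $\ell\le n$ steps, its \emph{approximation ratio} is $r=f(\calG_\ell)/f^\star$. Thus
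\[
 1-r=\frac{\MSE(\calG_\ell)-\MSE(\calS^\star)}{\MSE(\emptyset)-\MSE(\calS^\star)}
\]
is the relative suboptimality bounded in~\cite[Thm.~3]{CR}.

Write $\bK_j=\bK(\calG_j)$, $\bE_j=\bI-\bK_j$, and $\delta_j=f(\calG_{j+1})-f(\calG_j)$. Let $\calT$ be disjoint from $\calG_j$, and let $\bB$ consist of the columns $\ba_i$, $i\in\calT$, padded with zero columns to a total of $m$. Note that $\bB\bB^H\preceq\gamma\bI$. The matrix inversion lemma gives
\begin{equation}\label{E:increment}
 f(\calG_j\cup\calT)-f(\calG_j)=\Tr\big[\bB^H\bK_j\bQ\bK_j\bB\,(\bI+\bB^H\bK_j\bB)^{-1}\big].
\end{equation}
In particular, the \emph{gain} of a single node with vector $\ba$ is $\ba^H\bK_j\bQ\bK_j\ba/(1+\ba^H\bK_j\ba)$. No gain exceeds $\delta_j$, so summing over $\calT$ yields
\begin{equation}\label{E:average}
 \Tr(\bB^H\bK_j\bQ\bK_j\bB)\le\delta_j\big[m+\Tr(\bB^H\bK_j\bB)\big].
\end{equation}

\section{Universal Bounds for Greedy Sampling}\label{S:bounds}

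The guarantees in this section are explicit and hold for every graph. We start with the most general one.

\begin{theorem}\label{T:general}
For every instance and all $k$ and $\ell$, either $r\ge1$ or
\begin{equation}\label{E:integral}
 \frac{\ell}{k}\le\int_0^r\psi(x)\,dx,\qquad
 \psi(x)=\frac1{1-x}+\min\Big\{\frac h{1-x},\ \kappa-1+\kappa\sqrt{\frac{\gamma x}{1-x}}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{E:exponential}
 1-r\le\min\Big\{\exp\Big(-\frac{\ell}{(1+h)k}\Big),\
 \exp\Big(\kappa-1+\frac\pi2\kappa\sqrt\gamma-\frac\ell k\Big)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Assume $r<1$ and put $x_j=f(\calG_j)/f^\star$. Fix $j<\ell$ and form $\bB$ from $\calT=\calS^\star\setminus\calG_j$ with $m=k$. Let
\[
 X=\Tr(\bB^H\bK_j\bQ\bK_j\bB),\qquad P=\Tr(\bB^H\bK_j\bB),
\]
and let $D$ be the increment in~\eqref{E:increment}. Monotonicity gives $D\ge(1-x_j)f^\star>0$. Since $\bK_j\bQ\bK_j\preceq\kappa\bK_j$, Lemma~\ref{L:basic}(iii) gives $k/X\le k/D-1/\kappa$, and hence $X\ge D$. By~\eqref{E:average},
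\begin{equation}\label{E:inverse}
 1/\delta_j\le k/X+P/X.
\end{equation}

We bound $P$ in two ways. The first is $P\le kh$, which yields $1/\delta_j\le k(1+h)/D$. The second uses the reduction already achieved. Indeed, $\norm{\bE_j\bB}^2\le\gamma\Tr\bE_j^2\le\gamma f(\calG_j)$ and $\norm{\bK_j\bB}^2\le X$, so that
\begin{equation}\label{E:key}
 P=\norm{\bK_j\bB}^2+\langle\bE_j\bB,\bK_j\bB\rangle\le X+\sqrt{\gamma f(\calG_j)X}.
\end{equation}
Substituting into~\eqref{E:inverse},
\[
 \frac1{\delta_j}\le\frac kD+1-\frac1\kappa+\sqrt{\frac{\gamma x_j}{1-x_j}}.
\]
Multiply both estimates by $f^\star/k\le\kappa$ to get $f^\star/(k\delta_j)\le\psi(x_j)$. Since $\psi$ is increasing,
\[
 \frac1k\le\psi(x_j)(x_{j+1}-x_j)\le\int_{x_j}^{x_{j+1}}\psi(x)\,dx.
\]
Summing over $j$ proves~\eqref{E:integral}. For~\eqref{E:exponential}, keep either term of the minimum and use $\int_0^1\sqrt{x/(1-x)}\,dx=\pi/2$.
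\end{proof}

The first term in~\eqref{E:exponential} is the known guarantee with $\alpha=1/(1+h)$. The second shows that a relative suboptimality $\epsilon$ is reached with $O(k\kappa(1+\sqrt\gamma))+k\ln(1/\epsilon)$ samples. The SNR therefore costs only an initial delay, after which the bound decays at the supermodular rate. The next corollary covers the usual case of no oversampling.

\begin{corollary}\label{C:explicit}
Let $\ell\ge k$.
\begin{enumerate}
\item[(i)] Every instance satisfies $r\ge\min\{1/(5\kappa),\,(\kappa^2\gamma)^{-1/3}\}$.
\item[(ii)] Every homoscedastic instance, at any SNR, satisfies $r\ge\kappa^{-1}\min\{1/5,\,(\kappa\rho/5)^{1/4}\}$.
\item[(iii)] Every white instance with $\gamma\rho\ge1$ satisfies $r\ge(1-1/\sqrt{\gamma\rho})^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to take $\ell=k$. For (i) and (ii), assume $z=\kappa r<1/5$. Then~\eqref{E:integral} implies
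\[
 1\le\frac{z}{1-r}+\frac23\sqrt{\frac{\gamma z^3}{\kappa(1-r)}}
 \le\frac14+\frac34\sqrt{\frac{\gamma z^3}{\kappa}}.
\]
Hence $\gamma z^3\ge\kappa$, which proves (i) and shows that $\gamma>1$.

For a homoscedastic instance, apply~\eqref{E:average} with $\calT=\calV\setminus\calG_j$ and $m=n$. Now $\bB\bB^H=(1+\gamma)\bI-\bK_j^{-1}$. If $\gamma\ge1$, then
\[
 \norm{\bK_j\bB}^2=\gamma\Tr\bK_j^2-\Tr(\bK_j-\bK_j^2)\ge\gamma(d-3\Tr\bE_j).
\]
Moreover, $\Tr\bE_j\le rf^\star\le\kappa rd$ and $\Tr(\bB^H\bK_j\bB)\le\gamma d$. Therefore, for $\gamma\ge1$ and any $\ell$,
\begin{equation}\label{E:floor}
 \delta_j\ge(1-3\kappa r)\frac{\gamma d}{n+\gamma d},\qquad j<\ell.
\end{equation}
When $\ell=k$, some $\delta_j$ is at most $rf^\star/k\le z$, so~\eqref{E:floor} gives $\gamma\rho\le z/(1-4z)\le5z$. Thus $\kappa\rho\le\gamma\rho z^3\le5z^4$, proving (ii).

For (iii), keep this $\bB$ and let $j<k'=\min\{k,d\}$. Put $z_j=n/\gamma+j-f(\calG_j)$. On the null space of $\bE_j$ we have $\bK_j=\bI$ and $\bB\bB^H=\gamma\bI$, so $\norm{\bK_j\bB}^2\ge\gamma(d-j)$. By Lemma~\ref{L:basic}(ii), $n+\Tr[\bB^H(\bK_j-\bK_j^2)\bB]\le\gamma z_j$. Hence~\eqref{E:average} gives $z_{j+1}-z_j=1-\delta_j\le z_j/(d-j)$. This telescopes to $z_j\le(n/\gamma)(d+1)/(d-j+1)$, that is,
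\begin{equation}\label{E:high}
 f(\calG_j)\ge j\Big(1-\frac{n}{\gamma(d-j+1)}\Big),\qquad j\le k'.
\end{equation}
Take $x=1/\sqrt{\gamma\rho}$ and $j=\lceil(1-x)k'\rceil$. Then $d-j+1\ge xd$, and so $f(\calG_j)\ge(1-x)^2k'\ge(1-x)^2f^\star$.
\end{proof}

\begin{remark}
Theorem~\ref{T:general} also improves the heteroscedastic form of~\cite[Thm.~3]{CR}. The lower bound on $\alpha$ given there is at most $\lambda_{\min}(\bLambda^{-1})/\lambda_{\max}(\bLambda^{-1}+\bV_\calK^H\bLambda_w^{-1}\bV_\calK)$, which is at most $1/(1+\gamma)$. Comparing each greedy step with the nodes of $\calS^\star$ is the method of~\cite{Nemhauser,Das}, and the new ingredient is~\eqref{E:key}. The averaging over all nodes behind~\eqref{E:high} is a finite-SNR version of Osinsky's argument for greedy submatrix selection~\cite[Sec.~3]{Osinsky}.
\end{remark}

\section{Worst-Case Performance of Greedy Sampling}\label{S:sharp}

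We now ask how much of the decay allowed by Corollary~\ref{C:explicit} really occurs.

\subsection{Exact asymptotic approximation ratios}

Fix an integer oversampling factor $t\ge1$ and let $\ell=tk$. Define $R_{\rm snr}(\gamma)$ as the infimum of $r$ over all white instances with SNR $\gamma$, all $k$, and all greedy runs. Define $R_{\rm bw}(\rho)$ in the same way over all white instances with $d/n\ge\rho$, at any SNR.

\begin{theorem}\label{T:main}
It holds that
\begin{align}
 R_{\rm snr}(\gamma)&=(9+o(1))\Big(\frac{t^2\ln\gamma}{12\gamma}\Big)^{1/3}
 &&\text{as }\gamma\to\infty,\label{E:snr}\\
 R_{\rm bw}(\rho)&=\Big(\frac{16}{\sqrt{27}}+o(1)\Big)\Big(t^3\rho\ln\frac1\rho\Big)^{1/4}
 &&\text{as }\rho\to0.\label{E:bw}
\end{align}
The same formulas hold if ties are broken in the most favorable way, the graphs are complete with weights in $[1/2,3/2]$, and the band consists of the $d$ lowest nonzero Laplacian frequencies.
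\end{theorem}

For $t=1$, the guarantee thus rises from order $\gamma^{-3}$ in~\eqref{E:old}, and $\gamma^{-1}$ in later work, to about $3.93(\ln\gamma/\gamma)^{1/3}$. No further improvement of the leading term is possible. Equation~\eqref{E:bw} adds that a high SNR alone cannot defeat greedy sampling, since the band must also be very narrow.

The theorem rests on two matching lemmas. The first says that a small gain $\delta$ can only occur after many steps with gain close to one. The second says that this many steps are enough.

\begin{lemma}\label{L:lower}
Suppose that $\bQ=\bI$, $\ell=tk$, and $r\le1/8$. Then $\delta=\min_{j<\ell}\delta_j$ satisfies $0<\delta\le r$, and there is $b>0$ such that
\begin{equation}\label{E:lower}
 r\ge(1-2r)\Big(1+\frac1b\Big)\Big(t\delta+\frac{4b\,\Gamma(r)}{\gamma\delta^2}\Big).
\end{equation}
Here $\Gamma$ is a function of $r$ alone, with $\Gamma(r)=(1-o(1))\ln(1/r)$ as $r\to0$.
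\end{lemma}

\begin{lemma}\label{L:upper}
Fix $b>0$ and $t$. For all sufficiently small $\delta>0$ and all $\gamma\ge\delta^{-5/2}$, there are $k$ and a white instance with SNR $\gamma$, on a graph as in Theorem~\ref{T:main}, such that $n/d\le4+\sqrt{\gamma/\delta}+\gamma/\delta$ and every greedy run of length $tk$ has
\begin{equation}\label{E:upper}
 r\le(1+o(1))\Big(1+\frac1b\Big)\Big(t\delta+\frac{4b\ln(1/\delta)}{\gamma\delta^2}\Big).
\end{equation}
The $o(1)$ term vanishes as $\delta\to0$, uniformly in $\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
For the lower bound in~\eqref{E:snr}, we may assume $r\le\gamma^{-1/3}\ln\gamma$. Then $r\to0$ and $\Gamma=\Gamma(r)\ge(1/3-o(1))\ln\gamma$. The arithmetic--geometric mean inequality gives
\[
 t\delta+\frac{4b\Gamma}{\gamma\delta^2}\ge3\Big(\frac{t^2b\Gamma}{\gamma}\Big)^{1/3},
 \qquad \frac{1+b}{b^{2/3}}\ge\frac3{4^{1/3}}.
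\]
So~\eqref{E:lower} yields $r\ge(9-o(1))(t^2\Gamma/(4\gamma))^{1/3}$, as required. For the upper bound, use Lemma~\ref{L:upper} with $b=2$ and $\delta^3=16\ln\gamma/(3t\gamma)$. Then $\gamma\ge\delta^{-5/2}$ for large $\gamma$, and~\eqref{E:upper} reads $r\le(9/4+o(1))t\delta$, which is~\eqref{E:snr}.

For the lower bound in~\eqref{E:bw}, we may assume $r\le\rho^{1/4}\ln(1/\rho)$. Then $r\to0$, $\Gamma\ge(1/4-o(1))\ln(1/\rho)$, and $\gamma>1$ by Corollary~\ref{C:explicit}(i). Since $\delta\le r$, \eqref{E:floor} gives $1/\gamma\ge(1-4r)\rho/\delta$. Insert this into~\eqref{E:lower} and use
\[
 t\delta+\frac{4b\Gamma\rho}{\delta^3}\ge4\Big(\frac{4t^3b\Gamma\rho}{27}\Big)^{1/4},
 \qquad\frac{1+b}{b^{3/4}}\ge\frac4{27^{1/4}}
\]
to get $r\ge(16/\sqrt{27}-o(1))(4t^3\Gamma\rho)^{1/4}$. For the upper bound, use Lemma~\ref{L:upper} with $b=3$, $\delta^4=9\rho\ln(1/\rho)/t$, and $\gamma=\delta x$, where $4+\sqrt x+x=1/\rho$. Then $d/n\ge\rho$ and $\gamma=(1-o(1))\delta/\rho\ge\delta^{-5/2}$ for small $\rho$. Now~\eqref{E:upper} reads $r\le(16/9+o(1))t\delta$, which is~\eqref{E:bw}.
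\end{proof}

The logarithm in~\eqref{E:snr} is particular to $\kappa=1$. For every larger $\kappa$, Corollary~\ref{C:explicit}(i) already has the right order.

\begin{proposition}\label{P:kappa}
Let $\kappa>1$, $a=\min\{1,(\kappa-1)/2\}$, and $\gamma\ge64\kappa/a^3$. There are $k$ and a homoscedastic instance with parameters $\gamma$ and $\kappa$ on which every greedy run of length $k$ has $r\le55(\kappa^2\gamma)^{-1/3}$.
\end{proposition}

Consequently, for $\ell=k$, $\gamma\ge1$, and $\kappa\ge3$, the worst ratio over instances with SNR $\gamma$ and condition number at most $\kappa$ is
\[
 \Theta\big(\gamma^{-1/3}\min\{\kappa,\gamma\}^{-2/3}\big),
\]
with absolute constants. The lower bound is Corollary~\ref{C:explicit}(i) if $\kappa\le\gamma$ and the first term of~\eqref{E:exponential} otherwise. The upper bound is trivial for $\gamma<192$. For larger $\gamma$, it is Proposition~\ref{P:kappa} applied with condition number $\min\{\kappa,\gamma/64\}$.

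Lemma~\ref{L:upper} and Proposition~\ref{P:kappa} are proved in the appendices. Lemma~\ref{L:lower} is proved next, following a comparison with the earlier method.

\begin{remark}
No estimate of $\alpha$ or of the submodularity ratio could give these rates through the bound $1-e^{-\alpha}$. For $M\ge2$, consider the vectors $(\sqrt{M-1},0)$, $(M,1)$, and $(M,-1)$. By Lemma~\ref{L:graph} below, they belong to a white instance with $\gamma=4M^2$. Once the first is selected, the other two have gain $2/(2+M)$ each and joint gain at least $2/3$. The submodularity ratio, and with it $\alpha$, is therefore at most $12/\sqrt\gamma$.
\end{remark}

\subsection{Proof of Lemma~\ref{L:lower}}

Let $F=f(\calG_\ell)=rf^\star$, so that $\delta\le F/\ell\le rf^\star/k\le r$. Choose $j^\star<\ell$ with $\delta_{j^\star}=\delta$ and write $\bK=\bK_{j^\star}$. Form $\bB$ from $\calS^\star\setminus\calG_{j^\star}$ with $m=k$. This matrix stays fixed throughout the proof.

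\emph{Step 1: the state at the smallest gain.} Let $\bPi$ be the spectral projector of $\bK$ for the eigenvalues at most $1/2$. Define
\[
 \bar X=\norm{\bPi\bK\bB}^2,\qquad \bar P=\Tr(\bB^H\bPi\bK\bB),\qquad
 b=\norm{(\bI-\bPi)\bK\bB}^2/k.
\]
Adding $\calS^\star$ to $\calG_{j^\star}$ decreases $\bK$ by $\bm\Delta=\bK\bB(\bI+\bB^H\bK\bB)^{-1}\bB^H\bK$, and $\Tr\bm\Delta\ge f^\star-F$. Since $\bm\Delta\preceq\bK$,
\[
 \Tr(\bPi\bm\Delta)\le\Tr(\bPi\bK)\le\Tr[\bPi(\bI-\bK)]\le F.
\]
Lemma~\ref{L:basic}(iii), with $\bZ=\bB^H\bK(\bI-\bPi)\bK\bB$ and $\bM=\bB^H\bK\bB$, gives $\Tr[(\bI-\bPi)\bm\Delta]\le kb/(1+b)$. Therefore
\begin{equation}\label{E:b}
 (1-2r)f^\star\le\frac{kb}{1+b},\qquad\text{and so}\qquad b>0,\quad
 \delta\le\frac{rb}{(1-2r)(1+b)}.
\end{equation}
On the range of $\bI-\bPi$ we have $\bK\preceq2\bK^2$. Hence~\eqref{E:average} implies $\bar X+kb\le\delta(k+\bar P+2kb)$, and in particular $\delta>0$. By~\eqref{E:b}, $\delta(1+2b)\le4rb$. It follows that $\delta\bar P\ge\bar X+(1-4r)kb$. Using~\eqref{E:b} again, and the arithmetic--geometric mean inequality, we obtain
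\begin{equation}\label{E:Pbar}
 \bar P\ge\frac{(1-6r)k}{r},\qquad \delta^2\bar P^2\ge4(1-4r)kb\,\bar X.
\end{equation}

\emph{Step 2: a slowly growing potential.} For $j\le j^\star$, let
\[
 P_j=\Tr(\bB^H\bK_j\bB),\qquad N_j=\Tr[\bB^H(\bK_j-\bK_j^2)\bB],\qquad
 w_j=k+\gamma\,[j-f(\calG_j)].
\]
Then $P_j\ge\bar P$, because $\bK_j\succeq\bK$, and $k+N_j\le w_j$ by Lemma~\ref{L:basic}(ii). The nodes in $\bB$ are available at step $j$, so~\eqref{E:average} gives
\begin{equation}\label{E:growth}
 1-\delta_j\le\frac{k+N_j}{k+P_j}\le\frac{w_j}{P_j},\qquad
 w_{j+1}=w_j+\gamma(1-\delta_j)\le w_j\Big(1+\frac\gamma{P_j}\Big)
\end{equation}
for $j<j^\star$. Set $\eta=1/\ln(1/r)\le1/2$. On the range of $\bPi$ we have $\bK-\bK^2\succeq\bK/2$, so $w_{j^\star}\ge N_{j^\star}\ge\bar P/2$. There is thus a first index $J\le j^\star$ with $w_J\ge\eta^2\bar P$. By~\eqref{E:growth}, $\delta_j\ge1-\eta^2$ for all $j<J$.

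\emph{Step 3: the index $J$ is large.} Fix $j<J$ and split $\bB=\bK_j\bB+\bE_j\bB$. We have $\norm{\bK_j\bB}^2\le P_j$. Since $\bE_j\bK\bE_j\preceq\bE_j\bK_j\bE_j\preceq\bK_j-\bK_j^2$, we also have $\norm{\bK^{1/2}\bE_j\bB}^2\le N_j<\eta^2\bar P$. By Cauchy--Schwarz,
\[
 \bar P=\langle\bK_j\bB,\bPi\bK\bB\rangle+\langle\bK^{1/2}\bE_j\bB,\bK^{1/2}\bPi\bB\rangle
 \le\sqrt{P_j\bar X}+\eta\bar P.
\]
Hence $\bar X>0$ and, by~\eqref{E:Pbar},
\[
 P_j\ge\frac{(1-\eta)^2\bar P^2}{\bar X}\ge P^\star,\qquad
 P^\star=(1-\eta)^2(1-4r)\frac{4kb}{\delta^2}.
\]
Now~\eqref{E:growth} and $w_0=k$ give $\eta^2\bar P\le w_J\le ke^{J\gamma/P^\star}$. With~\eqref{E:Pbar}, this shows that $J\ge(P^\star/\gamma)\ln[\eta^2(1-6r)/r]$.

Finally, add up the gains to get
\[
 F\ge J(1-\eta^2)+(\ell-J)\delta\ge\ell\delta+J(1-\eta^2-r)
 \ge k\Big(t\delta+\frac{4b\,\Gamma(r)}{\gamma\delta^2}\Big),
\]
where
\[
 \Gamma(r)=(1-\eta^2-r)(1-\eta)^2(1-4r)\max\Big\{0,\ \ln\frac{\eta^2(1-6r)}r\Big\}.
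\]
Clearly $\Gamma(r)=(1-o(1))\ln(1/r)$. Dividing by $f^\star$ and using~\eqref{E:b} proves~\eqref{E:lower}.\qed

\section{Numerical Examples}\label{S:examples}

Theorem~\ref{T:main} is asymptotic, so at moderate SNR one should use the bounds of Section~\ref{S:bounds}. The table below evaluates the guaranteed ratio for two sizes of white instance simulated in~\cite{CR}, with $\gamma=100$ (20~dB) and $k=\ell=d$. The entries hold for all graphs of the given size.

\begin{center}
\begin{tabular}{lcc}
\hline
Guarantee on $r$ & $n=20$, $d=5$ & $n=100$, $d=7$\\
\hline
$1-e^{-\alpha}$ with $\alpha$ from~\eqref{E:old} & $1.9\times10^{-6}$ & $1.9\times10^{-6}$\\
$1-e^{-1/(1+h)}$, from~\cite{Harshaw} & at most $0.038$ & at most $0.118$\\
Theorem~\ref{T:general} & $0.22$ & $0.22$\\
Inequality~\eqref{E:high} with $j=5$ & $0.80$ & $0.47$\\
\hline
\end{tabular}
\end{center}

The second row uses $h\ge\gamma\rho$. The third follows because the integral in~\eqref{E:integral} is at most $-\ln(1-r)+10[\arcsin\sqrt r-\sqrt{r(1-r)}]$, which is below $0.99$ at $r=0.22$.

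\section{Conclusion}

This work determined how the worst-case performance of greedy sampling deteriorates with the SNR. Accounting for the MSE reduction already collected gave a cube-root guarantee for general instances and an SNR-free guarantee for homoscedastic ones (Theorem~\ref{T:general} and Corollary~\ref{C:explicit}). For white instances, a finer analysis and a matching construction gave the exact asymptotic ratio in terms of either the SNR or the relative bandwidth (Theorem~\ref{T:main}). The extremal graphs are large and dense. The worst case on sparse graphs, and the exact ratio at a given finite SNR, are not settled here.

\appendices

\section{From Vectors to Graphs}

The hard instances are specified through a few of their vectors $\ba_i$. The following lemma supplies the remaining nodes and the graph.

\begin{lemma}\label{L:graph}
Let $\gamma>1$ and $0<\delta\le1$. Suppose $N$ vectors in $\mathbb{R}^d$ satisfy $\bm S=\sum_i\ba_i\ba_i^T\preceq(\gamma-\sqrt\gamma)\bI$. By adding \emph{fillers} of squared norm at most $\delta$, they can be extended to the vectors of a homoscedastic instance with SNR $\gamma$, on a graph as in Theorem~\ref{T:main}, with
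\[
 n\le N(2+\sqrt{\gamma/\delta})+d(2+\gamma/\delta).
\]
\end{lemma}

\begin{proof}
Let $m_1=\lceil\sqrt{\gamma/\delta}\rceil$ and $m_2=\lceil\gamma/(2\delta)\rceil$. Add $m_1$ copies of each $-\ba_i/m_1$. The vectors now sum to zero, and their outer products sum to $(1+1/m_1)\bm S\preceq\gamma\bI$. Take an orthonormal eigenbasis of $\gamma\bI-(1+1/m_1)\bm S$. For each of its eigenpairs $(\mu,\be)$, add $m_2$ copies of both $\pm\sqrt{\mu/(2m_2)}\,\be$. The norms and the count are as claimed, and the full family has $\sum_i\ba_i=\bm0$ and $\sum_i\ba_i\ba_i^T=\gamma\bI$.

The matrix $\bV_\calK$ with rows $\ba_i^T/\sqrt\gamma$ therefore has orthonormal columns, all orthogonal to the all-ones vector $\bm1$. Let $\bm P=\bV_\calK\bV_\calK^T$. As $2\bm P-\bI$ is orthogonal, $|P_{ij}|\le1/2$ for $i\ne j$. Thus $n\bI-\bm1\bm1^T-\bm P$ is the Laplacian of the complete graph with weights $1+P_{ij}\in[1/2,3/2]$. Its eigenvalues are $0$ on $\bm1$, $n-1$ on the range of $\bV_\calK$, and $n$ elsewhere.
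\end{proof}

Choosing $\bH=\bI$ makes the instance white. Any other $\bQ$ with smallest eigenvalue one is obtained from $\bH=\bQ^{1/2}\bV_\calK^T$.

\section{Proof of Lemma~\ref{L:upper}}

We build an instance in which the potential in~\eqref{E:growth} grows at nearly the largest possible rate. The gradual amplification is in the spirit of Kahan's example for pivoted factorizations~\cite{Kahan}. Hadamard sign patterns also appear in the hard instance of~\cite{Mussmann}.

Here $\bQ=\bI$. We identify nodes with their vectors and define the \emph{loss} of $\ba$ in state $\bK$ as one minus its gain, namely
\[
 \frac{1+\ba^T(\bK-\bK^2)\ba}{1+\ba^T\bK\ba}.
\]

\subsection{A single block}

Let $T,L\ge1$ be integers and let $\theta>0$ satisfy $L\theta\le1/2$. Take orthonormal vectors $\bg_1,\dots,\bg_T,\be_1,\dots,\be_L$ and set
\[
 \omega_i=(5/4)^i,\qquad\phi=\frac{\omega_T}\theta,\qquad
 \tau_i=\frac{\omega_{i-1}}{2^{T-i+2}\phi},\qquad
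 \bp=\sum_{i=1}^T\sqrt{2^{T-i}\phi}\,\bg_i,\qquad
 \bu=\frac1{\sqrt L}\sum_{j=1}^L\be_j.
\]
Note that $\tau_1<\dots<\tau_T=\theta/5$. A \emph{block} consists of the $T$ \emph{anchors} $\sqrt{1/\tau_i-1}\,\bg_i$ and the $L$ \emph{leaves} $\bp+\sqrt\phi\,\be_j$. Their squared norms sum to at most
\begin{equation}\label{E:blocknorm}
 (L+4)2^T\phi=(L+4)(5/2)^T/\theta.
\end{equation}

\begin{lemma}\label{L:block}
When greedy search is run on a block, every selected node has loss less than $\theta$. Once the whole block is selected,
\[
 \norm{\bK\bu}^2\le(1+1/L)(L\theta)^2,\qquad
 \bu^T(\bK-\bK^2)\bu\ge(1-\omega_T^{-1}-3L\theta)\,L\theta.
\]
\end{lemma}

\begin{proof}
Suppose exactly the first $i-1$ anchors are selected, where $i\le T$. Then $\bK$ is diagonal, with entries $\tau_1,\dots,\tau_{i-1}$ followed by ones. The best remaining anchor is the $i$th, with loss $\tau_i$. We have
\[
 1+\sum_{j<i}2^{T-j}\phi\tau_j=\omega_{i-1},\qquad
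 \phi+\sum_{j\ge i}2^{T-j}\phi=\frac{\omega_{i-1}}{2\tau_i}.
\]
Since all $\tau_j\le1/5$, a leaf has loss at least $(4/5)/(1+1/(2\tau_i))\ge8\tau_i/7$. So the anchors are selected first, in order, with losses at most $\theta/5$.

Let $\bK_a$ be the state after the anchors. Then $v=\bp^T\bK_a\bp=\omega_T-1$ and $\norm{\bK_a\bp}^2\le\theta v/5$. From then on, an unselected leaf has $\bK\be_j=\be_j$ and $\bp^T\bK\bp\le v$. Its gain is at least $\phi/(\omega_T+\phi)=1/(1+\theta)$, which proves the first claim.

The outer products of the leaves sum to $\bm q\bm q^T+\phi(\sum_j\be_j\be_j^T-\bu\bu^T)$, where $\bm q=\sqrt L\,\bp+\sqrt\phi\,\bu$. The second term vanishes on the span of $\bg_1,\dots,\bg_T,\bu$. A rank-one update of $\bK_a$ on that span gives
\[
 \bK\bu=\nu\bu-\frac{\sqrt{L\phi}}{1+Lv+\phi}\bK_a\bp,\qquad
 \nu=\bu^T\bK\bu=\frac{1+Lv}{1+Lv+\phi}.
\]
As $v\ge\omega_T/5$, we get $\norm{\bK\bu}^2\le\nu^2[1+\omega_T/(5Lv)]\le(1+1/L)\nu^2$. As $Lv\le1+Lv\le L\omega_T$, we also get
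\[
 (1-\omega_T^{-1})\frac{L\theta}{1+L\theta}\le\nu\le L\theta.
\]
Both estimates follow, the second one from $\bu^T(\bK-\bK^2)\bu\ge\nu(1-2\nu)$.
\end{proof}

\subsection{The instance}

All asymptotic notation refers to $\delta\to0$ with $b$ and $t$ fixed. Let
\begin{gather*}
 \xi=\ln(1/\delta),\qquad\epsilon=\delta/2,\qquad m=b/\epsilon^2,\qquad M=1+b+m,\\
 T=\lceil\ln\xi\rceil,\qquad L_+=\lceil\xi^2\rceil,\qquad
 L_-=\lceil\sqrt\xi\,\rceil,\qquad\eta=\omega_T^{-1}+3\epsilon=o(1).
\end{gather*}
Choose a power of two $k$ so large that $R=\lceil km/((1-1/\xi)\gamma)\rceil\ge\xi^3$. Since $m/\gamma=O(\sqrt\delta)$, we have $R\le k$. Put $c^2=m/R$ and $\beta=(1-\eta)c^2/M=(1-o(1))/R$. Starting from $\theta_1=1/M\le\epsilon/L_+$, define
\[
 L_q=\begin{cases}L_+,&\theta_q\le\epsilon/L_+,\\ L_-,&\text{otherwise,}\end{cases}
 \qquad\theta_{q+1}=\min\{\epsilon/L_-,\ (1+\beta L_q)\theta_q\}.
\]
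The $\theta_q$ are nondecreasing, $L_q\theta_q\le\epsilon$, and by induction
\begin{equation}\label{E:schedule}
 M\theta_q\le1+(1-\eta)c^2\sum_{i<q}L_i\theta_i.
\end{equation}

Take $R$ blocks with parameters $(T,L_q,\theta_q)$ in mutually orthogonal subspaces, and let $\bu_q$ be the vector $\bu$ of block $q$. Since $\beta L_+=o(1)$, the number of blocks with $\theta_q\le\epsilon/L_+$ is at most
\[
 1+\frac{\ln(\epsilon M)}{\ln(1+\beta L_+)}=(1+o(1))\frac{R\xi}{L_+}=o(R).
\]
The number with $\epsilon/L_+<\theta_q<\epsilon/L_-$ is at most $1+\ln L_+/\ln(1+\beta L_-)=O(R\ln\xi/\sqrt\xi)=o(R)$. So all but $o(R)$ blocks have $L_q\theta_q=\epsilon$. The total number of block nodes is at most
\begin{equation}\label{E:count}
 (1+o(1))R\xi+R(L_-+T)=(1+o(1))\frac{4kb\xi}{\gamma\delta^2}.
\end{equation}

Next, let $s_{qi}\in\{\pm1\}$ be the entries of $R$ rows of a Hadamard matrix of order $k$. With new orthonormal directions $\bm n_1,\dots,\bm n_k$, add the $k$ \emph{targets}
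\begin{equation}\label{E:targets}
 \sqrt b\,\bm n_i+c\sum_{q=1}^Rs_{qi}\bu_q,\qquad i=1,\dots,k.
\end{equation}
Suppose that exactly the block nodes are selected. Then $\bK$ is block diagonal, and by Lemma~\ref{L:block} each target has gain
\begin{equation}\label{E:final}
 \frac{b+c^2\sum_q\norm{\bK\bu_q}^2}{1+b+c^2\sum_q\bu_q^T\bK\bu_q}
 \le\frac{b+(1+1/L_-)m\epsilon^2}{(1-o(1))m\epsilon}=(1+o(1))\delta.
\end{equation}
Choose $\delta'=(1+o(1))\delta$ strictly larger than both $\delta$ and this bound. Add $tk$ \emph{decoys}, each along its own new direction and of squared norm $\delta'/(1-\delta')$, so that each has gain $\delta'$.

The number of vectors now equals the dimension $d$. The outer products of the targets sum to a matrix with largest eigenvalue $kc^2+b\le(1-1/\xi)\gamma+b$. By~\eqref{E:blocknorm}, the blocks and decoys raise this eigenvalue by at most
\[
 (L_++4)(5/2)^TM\le\xi^{O(1)}\delta^{-2}\le\xi^{O(1)}\sqrt\delta\,\gamma=o(\gamma/\xi).
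\]
Since $b+\sqrt\gamma=o(\gamma/\xi)$ as well, Lemma~\ref{L:graph} applies for small $\delta$. It gives a white instance with the required graph and the required bound on $n/d$.

\subsection{The greedy run}

We claim that the first $tk$ steps select only block nodes and decoys. Suppose that this holds so far. Then $\bK$ is block diagonal, and the selections within each block form a greedy run on that block. A decoy is still available, and a filler has gain at most $\delta<\delta'$. So no filler is selected.

If all blocks are complete, a decoy beats every target by~\eqref{E:final}. Otherwise, let $q$ be the first incomplete block. By Lemma~\ref{L:block}, it contains an available node with loss less than $\theta_q$. By the same lemma and~\eqref{E:schedule}, each target has loss at least
\[
 \frac1M\Big(1+(1-\eta)c^2\sum_{i<q}L_i\theta_i\Big)\ge\theta_q.
\]
So no target is selected either, which proves the claim.

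Every gain is less than one, so $f(\calG_{tk})$ is at most $tk\delta'$ plus the count in~\eqref{E:count}. On the other hand, the matrix $\bB$ of targets has $\bB^T\bB\succeq b\bI$. By~\eqref{E:increment}, $f^\star\ge kb/(1+b)$. The quotient of these two bounds is~\eqref{E:upper}.\qed

\section{Proof of Proposition~\ref{P:kappa}}

Let $\epsilon=(\kappa/\gamma)^{1/3}\le a/4$ and $m=\kappa/\epsilon^2=\gamma\epsilon$. Choose a power of two $k$ so large that $R=\lceil2k\epsilon\rceil\le9k\epsilon/4$, and put $c^2=m/R$. Take $R$ mutually orthogonal planes. In each, with orthonormal basis $\be_1,\be_2$, place the two nodes $\sqrt{1/\epsilon-1}\,\be_1$ and $\sqrt{1/\epsilon-1}\,\be_2$. Let $\bu_q=(\be_1+\be_2)/\sqrt2$, and let $\bQ$ act on the plane as
\[
 \begin{bmatrix}1+a&-a\\-a&1+a\end{bmatrix},
\]
whose eigenvalues are $1$ and $1+2a\le\kappa$. Add the targets~\eqref{E:targets} with $b=1$, and let $\bQ\bm n_i=\kappa\bm n_i$. Add $k$ decoys of gain $2\epsilon$ along new directions on which $\bQ$ is the identity. The sum of all outer products has largest eigenvalue at most $\gamma/2+1+\gamma^{1/3}\le\gamma-\sqrt\gamma$, because $\gamma\ge64$. Apply Lemma~\ref{L:graph} with $\delta=\epsilon/\kappa$, so that fillers have gain at most $\epsilon$.

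Suppose that only plane nodes and decoys have been selected. An available plane node has gain $g=(1+a)(1-\epsilon)$, where $1+a/2\le g\le2$. According as zero, one, or two nodes of plane $q$ are selected,
\[
 \bu_q^T(\bK\bQ\bK-g\bK)\bu_q\quad\text{equals}\quad
 1-g,\quad\epsilon(1-g),\quad\text{or}\quad\epsilon(\epsilon-g).
\]
Each value is at most $-a\epsilon/2$. For a target, the numerator of the gain minus $g$ times its denominator is therefore at most $\kappa-ma\epsilon/2<0$. So any available plane node beats every target. When no plane node remains, a target has gain $(\kappa+m\epsilon^2)/(2+m\epsilon)<2\epsilon$ and is beaten by a decoy. Fillers are always beaten by a decoy. By induction, only plane nodes and decoys are selected, and
\[
 f(\calG_k)\le4R+2k\epsilon\le11k\epsilon.
\]

The matrix $\bB$ of targets has $\bB^T\bQ\bB\succeq\kappa\bI$, and $\bB^T\bB$ has $k-R$ eigenvalues equal to one. By~\eqref{E:increment}, $f^\star\ge\kappa(k-R)/2\ge\kappa k/5$. Hence $r\le55\epsilon/\kappa=55(\kappa^2\gamma)^{-1/3}$.\qed

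\end{document}
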